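\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
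\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Breaking the Quadratic Barrier for Adaptive Queries\\ in Polynomial Time on Gaussian and Product Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on the most basic high-dimensional statistical models, a polynomial-time algorithm with $n$ samples can answer far more than $n^2$ adaptively chosen statistical queries. Steinke and Ullman proved that this is impossible for worst-case distributions if one-way functions exist. We place no restriction on the queries or the analyst, and we use far fewer samples than are needed to learn the distribution. For constant accuracy and confidence, our results are as follows.

For Gaussians with unknown mean and identity covariance, in any dimension, we answer $\tilde\Omega(n^3)$ queries. The same holds, up to logarithmic factors in the dimension, for Boolean product distributions with biases bounded away from $0$ and $1$. For these Gaussians and for arbitrary Boolean product distributions in dimension $d$, we answer $k$ queries with $O(\sqrt{d\log k}+\log k)$ samples. Thus we match, in polynomial time per query, the guarantee of the exponential-time private multiplicative weights algorithm. In contrast, assuming one-way functions, the quadratic barrier persists for time-inhomogeneous three-state Markov chains, even with $d^{1-\epsilon}$ samples.

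Our algorithms keep a model of the data and repair it with one or two fresh samples after each mistake. To count the mistakes, we track the analyst's knowledge of the model through the defect in Stein's identity.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A dataset is rarely analyzed just once. Researchers look at the result of one analysis before they choose the next, and each such choice makes later analyses depend on the sample that will be used to evaluate them. Classical safeguards against false discovery do not account for this dependence.

Dwork et al.~\cite{DFH15a} and Hardt and Ullman~\cite{HU14} model the situation as follows. An \emph{oracle} holds $n$ independent samples from an unknown distribution $\cD$ on $d$-dimensional records. An \emph{analyst} submits $k$ \emph{statistical queries}, choosing each one after seeing the earlier answers. A query is a function $q$ from records to $[-1,1]$, and the oracle must estimate
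\[
q(\cD)=\E_{x\sim\cD}[q(x)]
\]
to within $\alpha$. The oracle is \emph{efficient} if it spends polynomial time on each query. Throughout the introduction, $\alpha$ and the failure probability are constants unless stated otherwise.

For worst-case distributions on $\{0,1\}^d$ the problem is well understood. Differential privacy gives an efficient oracle that needs $\tilde O(\sqrt k)$ samples, and an exponential-time oracle that needs only $\tilde O(\sqrt d\log k)$~\cite{HR10,DFH15a,BNS16}. Steinke and Ullman~\cite{SU15} showed that the gap between these two oracles is inherent: if one-way functions exist, every efficient oracle can be made to fail after $O(n^2)$ queries. This is the \emph{quadratic barrier}.

The records in their hard instance are cryptographic keys, so it is natural to ask whether the barrier applies to ordinary data. Consider the simplest high-dimensional models: a Gaussian $\cN(\mu,I_d)$ with unknown mean, or $d$ independent bits with unknown biases. With $\Theta(d)$ samples one can learn such a distribution in total variation distance and then answer every query. With substantially fewer, no efficient oracle was known, to our knowledge, to do better than the worst-case bound. That is, the best efficient sample complexity was $\tilde O(\min\{\sqrt k,\,d\})$.

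We improve both terms, to $\tilde O(\min\{k^{1/3},\sqrt d\})$. The first improvement holds however large the dimension is.

\begin{theorem}[Informal]\label{thm:intro1}
There is an efficient oracle that, given $n$ samples from $\cN(\mu,I_d)$ for any $d$ and any unknown $\mu$, accurately answers $\Omega(n^3/\log^3 n)$ adaptively chosen queries. Up to factors polylogarithmic in $d$, the same holds for product distributions on $\{0,1\}^d$ whose biases are bounded away from $0$ and $1$.
\end{theorem}

The queries here are arbitrary bounded functions, which the oracle evaluates as black boxes. The analyst may know $\cD$ and may be computationally unbounded.

The second improvement concerns the regime $d\ll n^2$, where the worst-case barrier is purely computational. There our oracle answers exponentially many queries, just as the exponential-time oracle does.

\begin{theorem}[Informal]\label{thm:intro2}
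There is an efficient oracle that accurately answers $k$ adaptively chosen queries given $O(\sqrt{d\log k}+\log k)$ samples from an arbitrary product distribution on $\{0,1\}^d$. The same holds for $\cN(\mu,I_d)$.
\end{theorem}

For example, $n=d^{2/3}$ samples suffice for $2^{\Omega(\sqrt n)}$ queries. With this many samples, one cannot learn a general product distribution even to total variation distance $0.99$.

Both theorems extend to Boolean Bayesian networks with a known graph of bounded in-degree and conditional probabilities bounded away from $0$ and $1$. A small number of parameters is not enough on its own, however. If a model has both dependence and rare states, the barrier returns.

\begin{theorem}[Informal]\label{thm:intro3}
Assume that one-way functions exist, and let $\epsilon>0$. There is a sample size $n\ge d^{1-\epsilon}$ at which no efficient oracle accurately answers $O(n^2)$ adaptively chosen queries for all time-inhomogeneous three-state Markov chains of length $d$.
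\end{theorem}

These chains can be learned from $O(d)$ samples, and the exponential-time oracle handles them with $\tilde O(\sqrt d)$. So an efficient oracle needs nearly as much data as a learner for Markov chains, but only about the square root of that amount for product distributions.

In summary, this paper does three things.
\begin{enumerate}
\item It breaks the quadratic barrier in polynomial time, for unrestricted queries, on models that cannot be learned from the available data.
\item It gives a method for bounding overfitting to a hidden state that is repeatedly modified by nonlinear maps of the analyst's choosing (Lemma~\ref{lem:defect}).
\item It shows that computational hardness already sets in between independent attributes and first-order Markov dependence.
\end{enumerate}
We do not claim that the exponents $1/3$ and $1/2$ are optimal. In particular, we leave open whether an efficient oracle can answer every polynomial number of queries on Gaussian data when $d\gg n^2$.

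\subsection{Techniques}

Our oracle keeps a model of $\cD$ and uses it to guess the answer to each query. It checks the guess on a small batch of held-out data, and it discards the batch only when the guess is wrong. Correct guesses therefore cost no data. The task is to repair the model after each wrong guess so that the total number of mistakes is small.

\paragraph{Repairing a model with one sample.}
The standard repair multiplies the density of the model by $e^{\pm\eta q(x)}$. After many such updates there is no efficient way to sample from the model, and this is why private multiplicative weights takes exponential time. We keep the model inside the parametric family instead. The obvious update is then a gradient step on the parameters, but the answer to a query is not a convex function of them. An analyst who knows $\cD$ can ask a query that is essentially constant near the model and has a different value at $\cD$, so that the gradient says nothing.

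We therefore average the gradient along the whole segment from the model to the truth. By the fundamental theorem of calculus, this average has positive inner product with the direction we need to move in. By Bessel's inequality, it has constant norm in every dimension. We do not know where the segment ends, but a single fresh record gives an unbiased estimate of the average, and this estimate also has constant norm. (For Gaussians we use two records.) Each mistake thus reduces the expected KL divergence between the truth and the model by a constant. A model fitted to $n$ samples starts at divergence about $d/n$, and we can afford $d/n$ mistakes once $n\gtrsim\sqrt d$. This gives Theorem~\ref{thm:intro2}.

\paragraph{Paying only for what the analyst knows.}
When $d$ is huge, the model is far from the truth and stays far. But if we keep the model secret and add noise to its guesses, then the analyst knows only a tiny part of its error. We would like a potential function that measures only that part.

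Let $h$ be the model's mean, and suppose first that $h\sim\cN(\mu,vI)$. If a vector field $W$ is chosen independently of $h$, then Stein's identity gives $\E[\ip{h-\mu}{W(h)}-v\dv W(h)]=0$. The identity fails once $W$ depends on the interaction. We construct a random vector $w$ such that, for all such fields at once,
\[
\E\big[\ip{h-\mu}{W(h)}-v\dv W(h)\big]=\E\ip{w}{W(h)}.
\]
This \emph{defect vector} takes the place of $h-\mu$ in the previous argument. Each query increases $\E\|w\|^2$ by $\tilde O(1/n^2)$, and each mistake decreases it by a constant. So there are about $k/n^2$ mistakes, and we can afford about $n$ of them. This gives Theorem~\ref{thm:intro1}.

\subsection{Relationship to Data Privacy}

One lesson of~\cite{SU15} is that in the worst case, at constant accuracy, an efficient oracle gains essentially nothing by giving up differential privacy. Steinke and Ullman asked whether this remains true in more restricted settings.

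Theorem~\ref{thm:intro1} shows that it does not, even when the queries remain arbitrary. Fingerprinting lower bounds for privacy already hold for product distributions with biases bounded away from $0$ and $1$. On these distributions, a $(1,o(1/n))$-differentially private algorithm needs $\tilde\Omega(\sqrt k)$ samples just to estimate $k\le d$ coordinate means to small constant error, regardless of its running time~\cite{BUV14,DSS15,KLSU19}. Our oracle answers any $k$ adaptive queries on the same distributions with $\tilde O(k^{1/3})$ samples. It is not differentially private, and it cannot be made so.

\subsection{Additional Related Work}

The best known bounds for general distributions are due to Gribelyuk et al.~\cite{GLL26}, who use a hierarchy of reweighted samples that correct one another. They obtain $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, and $\tilde O(\sqrt d/\alpha^2)$ in combination with private multiplicative weights. Our bounds are $\tilde O(k^{1/3}/\alpha^2)$ and $\tilde O(\sqrt d/\alpha^2)$. The first is smaller than theirs once $k\gg\alpha^{-6}$, and the second removes the exponential running time on the models we consider.

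Several works restrict the distribution or the analyst. Huh~\cite{Huh26} gives an efficient oracle for distributions that are dense with respect to a known reference distribution. The families studied here have no such reference. Elder~\cite{Eld16} treats Dirichlet priors when the analyst has no extra knowledge of $\cD$, and Nissim, Stemmer, and Tsfadia~\cite{NST23} prove hardness against analysts of that kind. Russo and Zou~\cite{RZ16} and Wang, Lei, and Fienberg~\cite{WLF16} analyze noise addition for jointly Gaussian statistics, which gives a quadratic number of queries. The growth of our defect vector during guesses parallels their bias bounds.

Closest in technique is the work of Feldman, Kale, Majid, and Talwar~\cite{FKMT26} on a different problem, that of estimating one query selected from the whole sample by a known rule. Their efficient Gaussian estimator also updates a mean using gradients of queries. It takes the gradient at the current mean and bounds the Taylor remainder, which gives a nontrivial guarantee when $n\gtrsim d$.

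We use several known ideas. Answering queries through a mistake-bounded learner comes from private query release~\cite{RR10,HR10,GRU12}, and checking guesses on a holdout comes from~\cite{DFH15b,RRS20}. Our update for product distributions rests on the Margulis--Russo formula~\cite{Rus81}, integrated along a path as in Owen's formula for the Shapley value~\cite{Owe72}. The same derivative identity drives the Fourier analysis of fingerprinting codes in~\cite{SU15}, where it serves the attacker. The expectation of our Gaussian update is the classical solution of Stein's equation~\cite{Bar90,Got91}.

\subsection{Organization}

Section~\ref{sec:pred} defines and constructs self-correcting predictors, our main technical object. Section~\ref{sec:oracle} turns them into oracles and proves Theorems~\ref{thm:intro1} and~\ref{thm:intro2}. It needs only Section~\ref{sec:def} from Section~\ref{sec:pred}. Section~\ref{sec:hard} proves Theorem~\ref{thm:intro3}.

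\section{Self-Correcting Predictors}\label{sec:pred}

A predictor is an oracle that is allowed to be wrong, provided that it is not caught too often. When it is caught, it is told the direction of its error. Section~\ref{sec:oracle} shows how to catch all large errors cheaply.

Throughout, $k\ge2$ and $0<\alpha\le1$. In our algorithms we count operations on real numbers and draws from uniform and Gaussian distributions at unit cost. A query $q$ is a measurable function given by a subroutine, and running times count each call as one step. We allow the subroutine to be randomized: on input $x$ it uses fresh coins and returns a value in $[-1,1]$ with expectation $q(x)$.

\subsection{Definition and Existence}\label{sec:def}

The definition refers to the game in Figure~\ref{fig:game} between a predictor $\cP$ and an adversary $\cA$. Both are stateful, and $\cA$ is computationally unbounded.

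\begin{figure}[ht]
\begin{framed}
\noindent $\cP$ receives independent samples from $\cD$. $\cA$ knows $\cD$ but does not see the samples.\\
For $t=1,\dots,k$:
\begin{enumerate}\itemsep0pt
\item $\cA$ sends a query $q_t$, and $\cP$ replies with a guess $a_t\in\R$.
\item $\cA$ sends $\eps_t\in\{-1,0,1\}$. It may choose $\eps_t\ne0$ only if $\eps_t\,(q_t(\cD)-a_t)\ge\alpha/2$.\\
A round with $\eps_t\neq0$ is a \emph{mistake}.
\end{enumerate}
The game ends early after the $c$-th mistake, or if $\cA$ chooses to stop.
\end{framed}
\vspace{-5mm}
\caption{The prediction game with parameters $k,c,\alpha$.}\label{fig:game}
\end{figure}

Let $F=\sum_t|\eps_t|$ be the number of mistakes. Sums over $t$ range over the rounds that are played.

\begin{definition}[Predictor]
An algorithm $\cP$ is a \emph{$(k,c,\alpha)$-predictor} for a family $\cF$ of distributions if $\Pr[F=c]\le1/2$ for every $\cD\in\cF$ and every adversary $\cA$.
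\end{definition}

\begin{theorem}[Existence of Predictors]\label{thm:pred}
Let $m\ge1$ and $c\ge16$ be integers. In each of the following cases there is a $(k,c,\alpha)$-predictor that uses at most $m+2c$ samples.
\begin{enumerate}
\item[(i)] $\cF$ consists of the product distributions on $[r]^d$, and $mc\ge2560\,dr/\alpha^2$.
\item[(ii)] $\cF=\{\cN(\mu,I_d):\mu\in\R^d\}$, and $mc\ge512\,d/\alpha^2$.
\item[(iii)] $\cF=\{\cN(\mu,I_d):\mu\in\R^d\}$, $m\ge8c$, and $m^2c\ge10^5\,k\ln k/\alpha^4$.
\end{enumerate}
The time per round is polynomial in $m,d,r,1/\alpha,\log k$ in cases (i) and (ii), and polynomial in $m,d,1/\alpha,k$ in case (iii).
\end{theorem}

\subsection{The Constructions}

Each predictor fits an initial model to $m$ samples. It keeps the remaining samples in reserve and uses each of them at most once. Let $b_0=\lceil32\ln(16k/\alpha)/\alpha^2\rceil$.

The predictor for case (i) is in Figure~\ref{fig:product}. We write $x^{j\leftarrow u}$ for the record $x$ with its $j$-th coordinate replaced by $u$.

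\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Initialize.} Let $\eta=\alpha/40$. Let $H=H_1\times\dots\times H_d$, where $H_j(u)=(N_j(u)+1)/(m+r)$ and $N_j(u)$ counts the initial samples whose $j$-th coordinate is $u$.

\smallskip\noindent\textbf{Guess.} On query $q$, output the average of $q$ over $b_0$ independent draws from $H$.

\smallskip\noindent\textbf{Correct.} After a mistake with sign $\eps$, take one fresh sample $y$.
\begin{enumerate}\itemsep0pt
\item Generate $d$ hybrid records independently. To generate a hybrid $x$, draw $s\in[0,1]$ uniformly. Then, independently for each $j$, set $x_j=y_j$ with probability $s$, and otherwise draw $x_j\sim H_j$.
\item For $j\in[d]$ and $u\in[r]$, let $\hat G_j(u)$ be the average of $q(x^{j\leftarrow u})$ over the hybrids.
\item Replace each $H_j$ by the distribution proportional to $H_j(u)\exp(\eta\eps\hat G_j(u))$.
\end{enumerate}
\end{framed}
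\vspace{-5mm}
\caption{The predictor for product distributions.}\label{fig:product}
\end{figure}

For the Gaussian predictors, let $Z\sim\cN(0,I_d)$ and define the smoothed query
\[
P_uq(x)=\E\big[q(x+\sqrt u\,Z)\big].
\]
Thus $q(\cN(\mu,I_d))=P_1q(\mu)$. The model consists of a vector $h\in\R^d$ and a \emph{nominal variance} $v\in[0,1/2]$, and its prediction is $P_{1-v}q(h)$. This prediction would be unbiased if $h$ had law $\cN(\mu,vI_d)$ and were independent of $q$. The direction of correction is
\begin{equation}\label{eq:V}
V_{q,v}(h,y)=\int_0^1\nabla P_{u(s)}q\big(sh+(1-s)y\big)\,ds,
\qquad u(s)=1-s^2v-\tfrac12(1-s)^2\ \ge\ \tfrac12 .
\end{equation}
Since $\nabla P_uq(x)=\E[q(x+\sqrt uZ)Z]/\sqrt u$, if $s$ is uniform in $[0,1]$ then
\begin{equation}\label{eq:MC}
q\big(sh+(1-s)y+\sqrt{u(s)}\,Z\big)\cdot Z/\sqrt{u(s)}
\end{equation}
is an unbiased estimate of $V_{q,v}(h,y)$ with expected squared norm at most $2d$. The predictors are in Figure~\ref{fig:gauss}. We describe the second one with exact values of $P_{1-v}q$ and $V_{q,v}$, and replace these by estimates in Section~\ref{sec:count}.

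\begin{figure}[ht]
\begin{framed}
\noindent In both cases, $h$ is initialized to the mean of the $m$ initial samples. At each mistake, $y$ is the mean of two fresh samples, so that $y\sim\cN(\mu,\frac12I_d)$.

\medskip\noindent\textbf{Case (ii).} Let $v=0$ and $\eta=\alpha/16$.
\begin{itemize}\itemsep0pt
\item \emph{Guess} the average of $q$ over $b_0$ independent draws from $\cN(h,I_d)$.
\item \emph{Correct} by $h\leftarrow h+\eta\eps\hat V$, where $\hat V$ averages $d$ independent copies of~\eqref{eq:MC}.
\end{itemize}

\noindent\textbf{Case (iii).} Start with $v=1/m$. Let $\eta=\alpha/12$, $\zeta^2=\alpha^2/(32\ln k)$, and $\tau^2=1/(mc)$.
\begin{itemize}\itemsep0pt
\item \emph{Guess} $P_{1-v}q(h)+\xi$, with fresh $\xi\sim\cN(0,\zeta^2)$.
\item \emph{Correct} by $h\leftarrow h+\eta\eps V_{q,v}(h,y)+\tau Z$, with fresh $Z\sim\cN(0,I_d)$. Then set $v\leftarrow v+\tau^2$.
\end{itemize}
\end{framed}
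\vspace{-5mm}
\caption{The predictors for Gaussians.}\label{fig:gauss}
\end{figure}

In case (iii) there are at most $c$ corrections, so $v\le2/m\le1/2$ throughout.

\subsection{Analysis Overview}

Write $a_t=e_t+\xi_t$, where $e_t$ is the exact prediction of the model, namely $q_t(H)$ or $P_{1-v}q_t(h)$. In each case we find a nonnegative potential. In expectation, a correction decreases it by a multiple of $\eta\,\eps_t(q_t(\cD)-e_t)$, up to an error $O(\eta^2)$. The three potentials are $\KL(\cD\|H)$, the squared distance $\|h-\mu\|^2$, and the squared length of the defect vector. The following lemma converts the total decrease into a number of mistakes.

\begin{lemma}\label{lem:gap}
For each of the three predictors,
\[
\E\sum_t\eps_t\,(q_t(\cD)-e_t)\ \ge\ \frac\alpha4\,(\E F-1).
\]
\end{lemma}
\begin{proof}
By the rule for declaring mistakes,
\[
\eps_t(q_t(\cD)-e_t)\ \ge\ |\eps_t|\Big(\frac\alpha2-|\xi_t|\Big)\ \ge\ \frac\alpha4|\eps_t|-|\xi_t|\,\ind\big(|\xi_t|>\alpha/4\big).
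\]
It suffices to show that the last term has expectation at most $\alpha/(4k)$. In cases (i) and (ii) we have $|\xi_t|\le2$, and Hoeffding's inequality gives $\Pr[|\xi_t|>\alpha/4]\le2e^{-b_0\alpha^2/32}\le\alpha/(8k)$. In case (iii) the expectation is at most $\zeta\sqrt{2/\pi}\,e^{-\alpha^2/(32\zeta^2)}\le\zeta/k\le\alpha/(4k)$.
\end{proof}

\subsection{Product Distributions}

Let $\cD=\cD_1\times\dots\times\cD_d$. Fix the current model $H$ and the query $q$. Given $s$ and $y$, a hybrid record has the product distribution $M^{s,y}$ whose marginals are $M_j^{s,y}=(1-s)H_j+s\,\delta_{y_j}$. Define
\[
A_j^{s,y}(u)=\E_{x\sim M^{s,y}}\big[q(x^{j\leftarrow u})\big],
\qquad G_j^y(u)=\int_0^1A^{s,y}_j(u)\,ds .
\]
Then $\E[\hat G_j(u)\mid y]=G^y_j(u)$. We view distributions and functions on $[r]$ as vectors in $\R^r$.

We first show that the correction points the right way.

\begin{lemma}\label{lem:direction}
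$\E\sum_{j}\big\langle\cD_j-H_j,\,\hat G_j\big\rangle=q(\cD)-q(H)$.
\end{lemma}
\begin{proof}
The coordinates of $y$ are independent. Hence the average of $M^{s,y}$ over $y\sim\cD$ is the product distribution $M^s$ with marginals $(1-s)H_j+s\cD_j$. The value $q(M^s)$ is multilinear in these marginals, so
\[
\frac{d}{ds}\,q(M^s)=\sum_{j}\sum_u\big(\cD_j(u)-H_j(u)\big)\,\E_{x\sim M^s}\big[q(x^{j\leftarrow u})\big]
=\E_y\sum_j\ip{\cD_j-H_j}{A_j^{s,y}}.
\]
Integrate over $s\in[0,1]$, and use $M^0=H$ and $M^1=\cD$.
\end{proof}

Next we show that the correction has constant size, although it changes all $d$ marginals and is computed from one record.

\begin{lemma}\label{lem:size}
$\E\sum_j\Var_{H_j}(\hat G_j)\le5$.
\end{lemma}
\begin{proof}
Fix $y$ and $s<1$. In $L^2(M^{s,y})$, the function $x\mapsto A^{s,y}_j(x_j)-q(M^{s,y})$ is the orthogonal projection of $q$ onto the mean-zero functions of $x_j$. These subspaces are mutually orthogonal because $M^{s,y}$ is a product distribution. By Bessel's inequality,
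\[
\sum_j\Var_{M^{s,y}_j}(A_j^{s,y})\le1.
\]
We have $M_j^{s,y}\ge(1-s)H_j$ pointwise, and $\Var(f)=\min_a\E(f-a)^2$. It follows that $\sum_j\Var_{H_j}(A_j^{s,y})\le1/(1-s)$. The square root of the left side is a seminorm of the tuple $(A_j^{s,y})_j$, so
\[
\Big(\sum_j\Var_{H_j}(G^y_j)\Big)^{1/2}\le\int_0^1\frac{ds}{\sqrt{1-s}}=2 .
\]
Given $y$, each $\hat G_j(u)-G^y_j(u)$ has mean zero and variance at most $1/d$. Therefore $\E[\Var_{H_j}(\hat G_j)\mid y]\le\Var_{H_j}(G^y_j)+1/d$, and summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}(i)]
Let $\Phi=\sum_j\KL(\cD_j\|H_j)$. We begin with the standard bound for the add-one estimator. If $N$ is binomial with parameters $m$ and $p>0$, then $\E[1/(N+1)]\le1/((m+1)p)$. By Jensen's inequality, the initial potential satisfies
\[
\E\,\Phi\ \le\ d\ln\frac{m+r}{m+1}\ \le\ \frac{dr}m .
\]
A correction changes $\KL(\cD_j\|H_j)$ by exactly
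\[
-\eta\eps\big\langle\cD_j-H_j,\hat G_j\big\rangle+\ln\E_{u\sim H_j}\exp\Big(\eta\eps\big(\hat G_j(u)-\langle H_j,\hat G_j\rangle\big)\Big).
\]
The exponent has mean zero and absolute value at most $2\eta\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the logarithm is at most $\eta^2\Var_{H_j}(\hat G_j)$.

The sample $y$ and the coins used in a correction are independent of the past, so Lemmas~\ref{lem:direction} and~\ref{lem:size} apply conditionally on the past. Thus round $t$ changes $\Phi$ by at most $-\eta\eps_t(q_t(\cD)-e_t)+5\eta^2|\eps_t|$ in conditional expectation. The final potential is nonnegative, so by Lemma~\ref{lem:gap},
\[
0\ \le\ \frac{dr}m-\frac{\eta\alpha}4(\E F-1)+5\eta^2\,\E F\ =\ \frac{dr}m-\frac{\alpha^2}{320}(\E F-2).
\]
Hence $\E F\le2+320dr/(m\alpha^2)\le2+c/8\le c/4$. Markov's inequality gives $\Pr[F=c]\le1/4$.
\end{proof}

\subsection{Gaussians}

Now let $\cD=\cN(\mu,I_d)$. For a vector field $W$, we write $\partial W$ for its Jacobian with respect to $h$, with entries $(\partial W)_{ij}=\partial W_i/\partial h_j$. Its trace is $\dv W$ and its Frobenius norm is $\|\partial W\|_{\mathrm F}$. Define the \emph{Stein operator}
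\[
S_vW(h)=\ip{h-\mu}{W(h)}-v\dv W(h).
\]

\subsubsection{The Direction of Correction}

The next two lemmas are the Gaussian counterparts of Lemmas~\ref{lem:size} and~\ref{lem:direction}.

\begin{lemma}\label{lem:smooth}
For $u\ge1/2$ we have $\|\nabla P_uq\|^2\le2$ and $\|\nabla^2P_uq\|_{\mathrm F}^2\le8$ everywhere. Consequently $\|V_{q,v}\|^2\le2$ and $\|\partial V_{q,v}\|_{\mathrm F}^2\le2$.
\end{lemma}
\begin{proof}
Let $Q=q(x+\sqrt uZ)$. Differentiating the Gaussian density gives
\[
\nabla P_uq(x)=\E[QZ]/\sqrt u,\qquad\nabla^2P_uq(x)=\E[Q\,(ZZ^{\top}-I)]/u .
\]
The random variables $Z_i$, $Z_iZ_j$ for $i<j$, and $(Z_i^2-1)/\sqrt2$ are orthonormal, and $\E Q^2\le1$. By Bessel's inequality, $\|\E[QZ]\|^2\le1$ and $\|\E[Q(ZZ^\top-I)]\|_{\mathrm F}^2\le2$. This proves the first two bounds. The others follow from~\eqref{eq:V} and the triangle inequality, which gives $\|\partial V_{q,v}\|_{\mathrm F}\le\int_0^1s\sqrt8\,ds=\sqrt2$.
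\end{proof}

\begin{lemma}\label{lem:stein}
Let $\bar V_{q,v}(h)=\E_y[V_{q,v}(h,y)]$, where $y\sim\cN(\mu,\frac12I_d)$. For every $h\in\R^d$ and $v\in[0,1/2]$,
\[
S_v\bar V_{q,v}(h)=P_{1-v}q(h)-q(\cD).
\]
\end{lemma}
\begin{proof}
Let $z_s=\mu+s(h-\mu)$. Then $sh+(1-s)y$ equals $z_s$ plus centered Gaussian noise of variance $(1-s)^2/2$ per coordinate. Therefore
\[
\bar V_{q,v}(h)=\int_0^1\nabla P_{1-s^2v}q(z_s)\,ds,\qquad
\dv\bar V_{q,v}(h)=\int_0^1s\,\Delta P_{1-s^2v}q(z_s)\,ds .
\]
Let $\varphi(s)=P_{1-s^2v}q(z_s)$, so that $\varphi(0)=q(\cD)$ and $\varphi(1)=P_{1-v}q(h)$. By the heat equation $\frac{\partial}{\partial u}P_uq=\frac12\Delta P_uq$,
\[
\varphi'(s)=\ip{h-\mu}{\nabla P_{1-s^2v}q(z_s)}-sv\,\Delta P_{1-s^2v}q(z_s).
\]
Integrating over $s\in[0,1]$ proves the lemma.
\end{proof}

These lemmas already handle the low-dimensional case.

\begin{proof}[Proof of Theorem~\ref{thm:pred}(ii)]
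Initially $\E\|h-\mu\|^2=d/m$. Condition on the past at a correction. Lemma~\ref{lem:stein} with $v=0$ gives $\E\langle h-\mu,\hat V\rangle=e_t-q_t(\cD)$, and Lemma~\ref{lem:smooth} gives $\E\|\hat V\|^2\le2+2d/d=4$. Thus round $t$ changes $\|h-\mu\|^2$ by at most $-2\eta\eps_t(q_t(\cD)-e_t)+4\eta^2|\eps_t|$ in conditional expectation. By Lemma~\ref{lem:gap},
\[
0\ \le\ \frac dm-\frac{\eta\alpha}2(\E F-1)+4\eta^2\,\E F\ =\ \frac dm-\frac{\alpha^2}{64}(\E F-2).
\]
So $\E F\le2+c/8\le c/4$, and Markov's inequality finishes the proof.
\end{proof}

\subsubsection{The Defect Vector}

We turn to case (iii). By fixing its coins, we may assume that the adversary is deterministic. The \emph{history} $T$ is the list of all guesses made so far and all vectors $y$ drawn so far. The queries, the signs $\eps_t$, and the nominal variance $v$ are functions of the history. The history does not include $h$ or the noise added during corrections.

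A round consists of up to three \emph{moves}: making the guess, drawing $y$, and correcting $h$. Whether a move takes place is determined by the history before it. For the analysis only, we define a random vector $w\in\R^d$ that starts at $0$ and changes as follows.
\begin{itemize}
\item When the predictor guesses $a=e(h)+\xi$, where $e=P_{1-v}q$,
\begin{equation}\label{eq:wguess}
w\leftarrow w+\frac{v\,\xi}{\zeta^2}\,\nabla e(h).
\end{equation}
\item When it draws $y$, the vector $w$ is unchanged.
\item When it corrects $h$ to $h+B(h)+\tau Z$, where $B(h)=\eta\eps V_{q,v}(h,y)$,
\begin{equation}\label{eq:wstep}
w\leftarrow w+B(h)+\frac v\tau\,\partial B(h)^{\top}Z .
\end{equation}
\end{itemize}
The right-hand sides use the values of $h$ and $v$ from before the move.

Call a measurable map $W(h,T)\in\R^d$ \emph{admissible} if it is continuously differentiable in $h$ and both $W$ and $\partial W$ are bounded uniformly in $(h,T)$. Derivatives are always taken with $T$ held fixed.

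\begin{lemma}[Defect Identity]\label{lem:defect}
Initially and after each move, every admissible $W$ satisfies
\[
\E\big[S_vW(h,T)\big]=\E\ip{w}{W(h,T)}.
\]
\end{lemma}
\begin{proof}
Initially $T$ is empty, $h\sim\cN(\mu,vI_d)$, and $w=0$, so the claim is Gaussian integration by parts. We proceed by induction on the moves. Let $(h,v,T,w)$ be the state before a move. Both sides of the identity are linear in $W$, and the history determines whether the move takes place. We may therefore split $W$ according to that event. The part on which nothing happens is covered by the induction hypothesis, so we consider only the other part.

In each case we average $W$ over the randomness of the move to obtain a field $\bar W(h,T)$. By Lemma~\ref{lem:smooth}, we can differentiate under the expectation and $\bar W$ is admissible. The randomness of the move is independent of $(h,T,w)$, so the induction hypothesis gives
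\begin{equation}\label{eq:IH}
\E\big[S_v\bar W(h,T)\big]=\E\ip{w}{\bar W(h,T)}=\E\ip wW,
\end{equation}
where $W$ without arguments is evaluated at the state after the move.

\emph{Drawing $y$.} Let $\bar W(h,T)=\E_yW(h,(T,y))$. The law of $y$ does not depend on $h$, so $\E[S_vW]=\E[S_v\bar W]$ and~\eqref{eq:IH} is the claim.

\emph{Guessing.} Let $p(a\mid h)$ be the density of $\cN(e(h),\zeta^2)$, and let
\[
\bar W(h,T)=\int W(h,(T,a))\,p(a\mid h)\,da .
\]
Since $\nabla_h\ln p(a\mid h)=\xi\,\nabla e(h)/\zeta^2$, we have
\[
\dv\bar W=\E_\xi\Big[\dv W+\frac{\xi}{\zeta^2}\ip{\nabla e(h)}{W}\Big].
\]
Consequently
\[
\E[S_vW]=\E[S_v\bar W]+\E\ip{\frac{v\,\xi}{\zeta^2}\nabla e(h)}{W}.
\]
Together with~\eqref{eq:IH}, this is the claim for the vector in~\eqref{eq:wguess}.

\emph{Correcting.} Let $h^+=h+B(h)+\tau Z$ and $\bar W(h,T)=\E_ZW(h^+,T)$. Integration by parts in $Z$ gives $\E_Z[(\partial W)_{ij}]=\E_Z[W_iZ_j]/\tau$. We use this twice. First,
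\[
\E_Z\ip{\tau Z}{W}=\tau^2\,\E_Z\dv W .
\]
Second, by the chain rule,
\[
\dv\bar W=\E_Z\Big[\dv W+\sum_{i,j}(\partial W)_{ij}(\partial B)_{ji}\Big]
=\E_Z\Big[\dv W+\frac1\tau\ip{\partial B^\top Z}{W}\Big].
\]
Combining these,
\begin{align*}
\E\big[S_{v+\tau^2}W(h^+,T)\big]
&=\E\big[\ip{h-\mu+B+\tau Z}{W}-(v+\tau^2)\dv W\big]\\
&=\E\big[\ip{h-\mu}{W}-v\dv W\big]+\E\ip BW\\
&=\E[S_v\bar W]+\E\ip{B+\frac v\tau\,\partial B^\top Z}{W}.
\end{align*}
Together with~\eqref{eq:IH}, this is the claim for the vector in~\eqref{eq:wstep}.
\end{proof}

The last case explains why corrections are noisy. The noise lets us integrate by parts, which turns the Jacobian of the correction into a mean-zero contribution to $w$.

\subsubsection{Bounding the Number of Mistakes}\label{sec:count}

\begin{prop}\label{prop:count}
If $m\ge8c$, then the exact predictor in case (iii) satisfies
\[
\E F\le2+\frac{12288\,k\ln k}{m^2\alpha^4}.
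\]
\end{prop}
\begin{proof}
We track $\E\|w\|^2$. The increment in~\eqref{eq:wguess} has conditional mean zero. Since $v\le2/m$ and $\|\nabla e\|^2\le2$, all the guesses together increase $\E\|w\|^2$ by at most
\[
k\cdot\frac{4}{m^2}\cdot\frac2{\zeta^2}=\frac{256\,k\ln k}{m^2\alpha^2}.
\]
Now consider the correction in round $t$, taking $B=0$ if there is none. The last term of~\eqref{eq:wstep} has conditional mean zero, so $\E\|w\|^2$ changes by
\begin{equation}\label{eq:change}
2\,\E\ip wB+\E\|B\|^2+\E\Big[\frac{v^2}{\tau^2}\|\partial B\|_{\mathrm F}^2\Big].
\end{equation}
By Lemma~\ref{lem:smooth}, both $\|B\|^2$ and $\|\partial B\|_{\mathrm F}^2$ are at most $2\eta^2|\eps_t|$. Also $v^2/\tau^2\le4c/m\le1/2$. So the last two terms of~\eqref{eq:change} sum to at most $3\eta^2\,\E|\eps_t|$.

For the first term, consider the moment just after the guess. The history at that moment determines $q_t$, $v$, and $\eps_t$. Hence $W(h,T)=\eps_t\bar V_{q_t,v}(h)$ is admissible. Averaging over the independent vector $y$, and then applying Lemmas~\ref{lem:defect} and~\ref{lem:stein}, we get
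\[
\E\ip wB=\eta\,\E\ip wW=\eta\,\E[S_vW]=-\eta\,\E\big[\eps_t(q_t(\cD)-e_t)\big].
\]
We sum over the rounds and apply Lemma~\ref{lem:gap}. Since $w$ starts at zero,
\[
0\ \le\ \frac{256\,k\ln k}{m^2\alpha^2}-\frac{\eta\alpha}2(\E F-1)+3\eta^2\,\E F
\ =\ \frac{256\,k\ln k}{m^2\alpha^2}-\frac{\alpha^2}{48}(\E F-2).
\]
Rearranging proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}(iii)]
By Proposition~\ref{prop:count}, the exact predictor has $\E F\le2+c/8\le c/4$, and so $\Pr[F=c]\le1/4$.

The efficient predictor estimates $P_{1-v}q(h)$ by averaging $q$ over $\lceil64k^2/\zeta^2\rceil$ draws from $\cN(h,(1-v)I_d)$. It estimates $V_{q,v}(h,y)$ by averaging $\lceil128dc^2/\tau^2\rceil$ copies of~\eqref{eq:MC}. The expected errors are at most $\zeta/(8k)$ and $\tau/(8c)$ respectively, the latter in Euclidean norm.

The total variation distance between $\cN(z,\sigma^2I)$ and $\cN(z',\sigma^2I)$ is at most $\|z-z'\|/\sigma$. Thus, from a common state, we can couple the two predictors so that a guess differs with probability at most $1/(8k)$ and a correction differs with probability at most $1/(8c)$. The two games then coincide except with probability $1/4$. Hence the efficient predictor has $\Pr[F=c]\le1/2$.
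\end{proof}

\section{Preventing False Discovery Efficiently}\label{sec:oracle}

\subsection{The Statistical Query Model}

An oracle $\cO$ receives $n$ independent samples from $\cD$. In each of $k$ rounds, an analyst sends a query and the oracle sends an answer. The analyst knows $\cD$ and sees the answers, but does not see the oracle's samples or coins.

\begin{definition}[Accuracy]
An oracle is \emph{$(\alpha,\beta)$-accurate for $k$ queries on $\cF$} if, for every $\cD\in\cF$ and every analyst, with probability at least $1-\beta$ the answer to every query $q_t$ is within $\alpha$ of $q_t(\cD)$. It is \emph{efficient} if its time per query is polynomial in $n$, $d$, and the alphabet size.
\end{definition}

We assume $\beta\le1/2$. The goal of this section is the following result.

\begin{theorem}[Main Theorem]\label{thm:main}
There are efficient oracles that are $(\alpha,\beta)$-accurate for $k$ queries with the following sample sizes.
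\begin{enumerate}
\item[(a)] For the Gaussians $\cN(\mu,I_d)$, in any dimension $d$,
\[
n=O\Big(\frac{k^{1/3}\log(k/\beta)}{\alpha^2}\cdot\log\frac1\beta\Big).
\]
\item[(b)] For the product distributions on $[r]^d$,
\[
n=O\Big(\frac{\sqrt{dr\log(k/\beta)}+\log(k/\beta)}{\alpha^2}\cdot\log\frac1\beta\Big).
\]
The same bound with $r=1$ holds for the Gaussians $\cN(\mu,I_d)$.
\end{enumerate}
\end{theorem}

\subsection{The Oracle}

The oracle is given in Figure~\ref{fig:oracle}. It is built from any $(k,c,\alpha)$-predictor.

\begin{figure}[ht]
\begin{framed}
\noindent Let $J=\lceil\log_2(2/\beta)\rceil$ and $b=\lceil32\ln(4k^2/\beta)/\alpha^2\rceil$.\\
Split the data among $J$ independent copies of the predictor and $Jc$ batches of size $b$.\\
Start with the first copy and the first batch. On query $q_t$:
\begin{enumerate}\itemsep0pt
\item Let $a_t$ be the current copy's guess, and let $\bar a_t$ be the average of $q_t$ on the current batch.
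\item If $|a_t-\bar a_t|\le3\alpha/4$, answer $a_t$ and send $\eps_t=0$ to the predictor.
\item Otherwise answer $\bar a_t$, send $\eps_t=\sign(\bar a_t-a_t)$, and move to the next batch.
\item If the current copy has made $c$ mistakes, move to the next copy. If none is left, halt.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The oracle.}\label{fig:oracle}
\end{figure}

\subsection{Analysis of the Oracle}

Informally, a batch remains trustworthy for as long as it accepts guesses, because accepted guesses do not depend on it. While the batches are trustworthy, they report only real mistakes, and so the predictor's guarantee applies. Call round $t$ \emph{bad} if $|\bar a_t-q_t(\cD)|>\alpha/4$.

\begin{claim}\label{clm:bad}
The probability that some round is bad is at most $\beta/2$.
\end{claim}
\begin{proof}
Only the first $k$ batches can be used. Fix one of them. Condition on all randomness other than this batch and the coins used to evaluate queries on it. Consider a modified run in which every guess is accepted from the moment this batch becomes current. The conditioning determines the at most $k$ queries of that run. The real run agrees with it up to and including the first guess that this batch rejects, and after that the batch is discarded. So every query evaluated on this batch belongs to a fixed list of at most $k$ queries. By Hoeffding's inequality, the batch causes a bad round with probability at most $2ke^{-b\alpha^2/32}\le\beta/(2k)$. A union bound over the batches finishes the proof.
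\end{proof}

\begin{claim}\label{clm:halt}
The probability that the oracle halts and no round is bad is at most $\beta/2$.
\end{claim}
\begin{proof}
Let $E_i$ be the event that copy $i$ reaches $c$ mistakes and that no round up to that point is bad. Condition on the run up to the moment when copy $i$ becomes current. The samples and coins of this copy have not been used yet.

The analyst and the batches together define an adversary for copy $i$, which stops as soon as it sees a bad round. It can recognize such a round because it knows $\cD$. This adversary obeys the rules of the game: a rejection in a round that is not bad satisfies $\eps_t(q_t(\cD)-a_t)\ge3\alpha/4-\alpha/4=\alpha/2$. Hence $\Pr[E_i\mid E_1,\dots,E_{i-1}]\le1/2$, and all $J$ events occur with probability at most $2^{-J}\le\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{clm:bad} and~\ref{clm:halt}, with probability at least $1-\beta$ the oracle does not halt and no round is bad. In that case every answer is within $3\alpha/4$ of $\bar a_t$, and hence within $\alpha$ of $q_t(\cD)$. The oracle uses $J(m+2c+cb)$ samples. It remains to choose $m$ and $c$.

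For (a), take $c=\lceil16k^{1/3}\rceil$ and $m=cb$. Then $m\ge8c$. Since $b^2\ge1024\ln k/\alpha^4$, we also have $m^2c=c^3b^2\ge10^5k\ln k/\alpha^4$. So Theorem~\ref{thm:pred}(iii) applies and $n=O(Jcb)$. The oracle is efficient because $k\le n^3$ and $1/\alpha\le n$.

For (b), take $m=\lceil\sqrt{drb}/\alpha\rceil$ and $c=16+\lceil2560dr/(m\alpha^2)\rceil$. Theorem~\ref{thm:pred}(i) or (ii) applies, and $n=O(J(\sqrt{drb}/\alpha+b))$. The oracle is efficient because $\log k$ and $1/\alpha$ are at most $n$.
\end{proof}

\subsection{Boolean Data and Bayesian Networks}

The cubic bound transfers from Gaussians to bits. We defer the reduction to Appendix~\ref{app}.

\begin{cor}\label{cor:bits}
Let $0<\gamma\le1/2$. For product distributions on $\{0,1\}^d$ with all biases in $[\gamma,1-\gamma]$, there is an efficient oracle that is $(\alpha,\beta)$-accurate for $k$ queries with
\[
n=O\Big(\frac{k^{1/3}\log(k/\beta)\log(2d/\alpha)}{\alpha^2\gamma^2}\cdot\log\frac1\beta\Big).
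\]
\end{cor}

Theorem~\ref{thm:main} and Corollary~\ref{cor:bits} together give Theorems~\ref{thm:intro1} and~\ref{thm:intro2}.

Next consider a Bayesian network on $[r]^d$ with a known graph. A \emph{row} is a pair $(j,z)$, where $j$ is a node and $z$ is an assignment to its parents. Let $R$ be the number of rows. Call the network \emph{$\rho$-balanced} if each such assignment has probability either $0$ or at least $\rho$.

\begin{prop}\label{prop:bn}
Suppose there is an oracle with $n_0$ samples that is $(\alpha,\beta)$-accurate for $k$ queries on product distributions on $[r]^R$. Then there is an oracle with $\lceil(2n_0+8\ln(R/\beta))/\rho\rceil$ samples that is $(\alpha,2\beta)$-accurate for $k$ queries on $\rho$-balanced networks with the given graph. The reduction takes time polynomial in $R$, $r$, and the sample size.
\end{prop}
\begin{proof}
Let $\Pi$ be the product distribution on $[r]^R$ whose coordinate $(j,z)$ has the conditional law of $x_j$ given that its parents equal $z$. If $z$ has probability zero, let this coordinate be the constant $1$. Given $g\in[r]^R$, define a record $\pi(g)$ by visiting the nodes in topological order and reading each value from the appropriate row of $g$. If $g\sim\Pi$, then $\pi(g)\sim\cD$. So it suffices to answer the queries $q\circ\pi$ on $\Pi$.

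To obtain samples from $\Pi$, imagine an infinite independent sequence $g^1,g^2,\ldots\sim\Pi$, viewed as one list of symbols per row. Generate records one at a time, always reading the next unused symbol of the appropriate row. The records are independent samples from $\cD$, and they reveal every symbol that was read. Among $n$ records, the number that use a given row of positive probability is binomial with mean at least $\rho n$. By a Chernoff bound, this number is at least $\rho n/2\ge n_0$ except with probability $e^{-\rho n/8}\le\beta/R$. Fill all unrevealed entries with $1$. Except with probability $\beta$, this recovers $g^1,\dots,g^{n_0}$ exactly.
\end{proof}

Suppose that a Boolean network has in-degree at most $\Delta$ and all conditional probabilities in $[\gamma,1-\gamma]$. Then $R\le2^\Delta d$, the network is $\gamma^\Delta$-balanced, and the biases of $\Pi$ lie in $[\gamma,1-\gamma]$. So the reduction applies with either Theorem~\ref{thm:main}(b) or Corollary~\ref{cor:bits}. For constant $\Delta,\gamma,\alpha,\beta$, we obtain an efficient oracle with $\min\{k^{1/3},\sqrt d\}\cdot\poly\log(kd)$ samples.

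\section{Hardness for Markov Chains}\label{sec:hard}

In this section we show that the balance condition cannot be removed, even when the graph is a path. A \emph{three-state Markov chain of length $d$} is a distribution on $\{0,1,\bot\}^d$ in which each coordinate depends on the earlier ones only through its predecessor. The transition probabilities may vary with the position. Here queries are circuits, and a polynomial-time oracle runs in time polynomial in $n$, $d$, and the circuit size.

We reduce from the lower bound of Steinke and Ullman. We state it together with the form of the distribution that their attack uses.

\begin{theorem}[{\cite[Section 3]{SU15}}]\label{thm:SU}
Assume that one-way functions exist. There is a function $\ell(n)=O(n^2)$ with the following property. Let $n=n(\lambda)$ be a nonconstant polynomial, let $N=2000n$, and let $\cO$ be a polynomial-time oracle with $n$ samples. For all sufficiently large $\lambda$, there are keys $sk_1,\dots,sk_N\in\{0,1\}^\lambda$ and an analyst making $\ell(n)$ queries of size $\poly(\lambda)$ such that the following holds. When $\cD$ is uniform on $\{(i,sk_i):i\in[N]\}$, with probability greater than $1/2$ some answer of $\cO$ has error greater than $0.99$.
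\end{theorem}

\begin{theorem}[Theorem~\ref{thm:intro3}]\label{thm:markov}
Assume that one-way functions exist. Fix an integer $C\ge1$, and let $n=\lambda^C$ and $d=4000n\lambda$, so that $n=\Theta(d^{1-1/(C+1)})$. For every polynomial-time oracle with $n$ samples and all sufficiently large $\lambda$, the oracle is not $(1/2,1/3)$-accurate for $\ell(2n)=O(n^2)$ queries on three-state Markov chains of length $d$.
\end{theorem}
\begin{proof}
Let $\cO'$ be a polynomial-time oracle for Markov chains. We build from it an oracle $\cO$ with $2n$ samples for the distributions in Theorem~\ref{thm:SU}, where now $N=4000n$.

Given keys $sk_1,\dots,sk_N$, define a distribution $\cD'$ on strings made of $N$ blocks of length $\lambda$. Independently for each $i$, block $i$ equals $sk_i$ with probability $1-e^{-1/N}$, and equals $\bot^\lambda$ otherwise. This is a three-state Markov chain of length $d$. Indeed, the first symbol of a block is independent of the past. Within a block, $\bot$ is followed by $\bot$, and any other symbol is followed by the next bit of the key.

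To produce a sample from $\cD'$, the oracle $\cO$ takes a $\mathrm{Poisson}(1)$ number of its unused samples $(i,sk_i)$. It writes each key into its block and fills the other blocks with $\bot$. The numbers of occurrences of the different indices are independent $\mathrm{Poisson}(1/N)$ variables, so the result has law $\cD'$. Producing $n$ samples takes $\mathrm{Poisson}(n)$ samples from $\cD$. By Chebyshev's inequality, this exceeds $2n$ with probability at most $1/n$.

Call a block \emph{active} if it contains no $\bot$. Given a query $q$, let $q'(z)$ be the average of $q(i,z_i)$ over the active blocks $z_i$ of $z$, or $0$ if there are none. Under $\cD'$, some block is active with probability $1-1/e$. Conditioned on this event, a uniformly chosen active block has a uniform index, by symmetry. Hence
\[
q'(\cD')=(1-1/e)\,q(\cD).
\]
The oracle $\cO$ sends $q'$ to $\cO'$, divides the answer by $1-1/e$, and clips the result to $[-1,1]$. It runs in polynomial time.

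If $\cO'$ is $(1/2,1/3)$-accurate, then with probability at least $2/3-1/n$ all answers of $\cO$ have error at most $1/(2(1-1/e))<0.8$. For large $\lambda$ this contradicts Theorem~\ref{thm:SU}.
\end{proof}

\appendix
\section{The Reduction from Bits to Gaussians}\label{app}

We convert Boolean samples into Gaussian samples, and Boolean queries into Gaussian queries. The first conversion uses rejection sampling with a standard Poisson test, in the spirit of Bernoulli factories~\cite{KO94} and rejection kernels~\cite{BBH18}.

\begin{lemma}\label{lem:factory}
Let $\cD$ be a product distribution on $\{0,1\}^d$ with unknown mean $p$. There is an efficient procedure that, given an unlimited supply of samples from $\cD$, outputs $n_0$ independent samples from $\cN(p,I_d)$. Except with probability $\beta$, it reads only $O(n_0+\log(d/\beta))$ samples.
\end{lemma}
\begin{proof}
We treat the coordinates separately. The $j$-th coordinates of the samples form a stream of independent bits with bias $p_j$, and different streams are independent.

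In one \emph{trial}, draw $z\in\R$ with density proportional to $\exp(-z^2/2+\max\{z,0\})$. This density is a mixture of two truncated Gaussians. Then read $K\sim\mathrm{Poisson}(|z|)$ bits from the stream. If $z>0$, accept when all the bits are $1$. If $z\le0$, accept when all the bits are $0$. The acceptance probabilities are $e^{-z(1-p_j)}$ and $e^{-|z|p_j}$ respectively, and both equal $\exp(zp_j-\max\{z,0\})$. So an accepted value has density proportional to $\exp(-z^2/2+zp_j)$, which means that it has law $\cN(p_j,1)$.

The trials are independent. Each accepts with probability at least $\E e^{-|z|}$, and $\E e^K=\E e^{(e-1)|z|}$. Both are positive, finite absolute constants. By Chernoff bounds, except with probability $\beta/d$, we obtain $n_0$ acceptances using $O(n_0+\log(d/\beta))$ trials and bits. A union bound over the coordinates finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
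Let $L=\lceil2\ln(4d/\alpha)/\gamma^2\rceil$. The average of $L$ outputs of Lemma~\ref{lem:factory} is a sample from $\cD'=\cN(p,I_d/L)$. After rescaling, Theorem~\ref{thm:main}(a) applies to $\cD'$.

Given a query $q$ on $\{0,1\}^d$, define a randomized query $q'$ on $\R^d$ as follows. On input $z$, it draws independent bits $x_j$ with biases $\clip(z_j)$, where $\clip$ is the projection onto $[0,1]$, and returns $q(x)$. If $z\sim\cD'$, then the bits $x_j$ are independent with biases $\E\clip(z_j)$. Since $p_j\in[\gamma,1-\gamma]$,
\[
\big|\E\clip(z_j)-p_j\big|\ \le\ \E\max\{z_j-p_j-\gamma,\,0\}\ \le\ e^{-\gamma^2L/2}\ \le\ \frac{\alpha}{4d}.
\]
So the law of $x$ is within total variation distance $\alpha/4$ of $\cD$, and $|q'(\cD')-q(\cD)|\le\alpha/2$.

Run the oracle of Theorem~\ref{thm:main}(a) on the queries $q'$, with parameters $(\alpha/2,\beta/2)$. If it needs $n_1$ samples from $\cD'$, then $O(Ln_1+\log(d/\beta))$ samples from $\cD$ suffice except with probability $\beta/2$. This is the claimed bound.
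\end{proof}

\end{document}
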